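# On the Linear Convergence of the Variable Metric Algorithm at Singular Minima

Claude

*Autonomous unpublished manuscript*

Powell (1971) proved that the variable metric algorithm with exact line searches converges at least linearly when the second derivative matrix of the objective function is uniformly positive definite. This paper obtains a linear rate for convex functions whose minimum may be singular. We prove that the calculated points converge R-linearly for every real analytic convex function that attains its least value, from every starting point and every positive definite starting matrix. The same is true for a convex function that has $p\ge2$ continuous derivatives and grows at least like the $p$th power of the distance from its minimum. In this case the convergence factor has a bound that is less than one and depends only on $p$ and the number of variables. The theorems also hold for the BFGS formula with Wolfe line searches, the bound then depending on the line search constants as well. An example shows that the rate need not be super-linear.

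## 1. The Variable Metric Iteration

The variable metric algorithm (Davidon, 1959; Fletcher & Powell, 1963) seeks the least value of a function $F(x)$ of $n$ real variables, using values of $F$ and of its gradient $g(x)$. Its rate of convergence is well understood when the second derivative matrix is positive definite at the minimum. Here we study convex functions for which this matrix may be singular, or even zero. All arithmetic is supposed to be exact.

A point $x_1$ and a symmetric positive definite matrix $H_1$ are given. If $g_k=g(x_k)$ is zero the calculation ends, and there is nothing to prove, so we assume that this never happens. The $k$th iteration sets

$$x_{k+1}=x_k+\delta_k,\qquad \delta_k=-\lambda_kH_kg_k,\qquad \gamma_k=g_{k+1}-g_k, \tag{1}$$

where $\lambda_k>0$. The matrix is then revised by the DFP formula

$$H_{k+1}=H_k-\frac{H_k\gamma_k\gamma_k^TH_k}{\gamma_k^TH_k\gamma_k}+\frac{\delta_k\delta_k^T}{\delta_k^T\gamma_k}, \tag{2}$$

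or by the BFGS formula, which in terms of $\Gamma_k=H_k^{-1}$ is

$$\Gamma_{k+1}=\Gamma_k-\frac{\Gamma_k\delta_k\delta_k^T\Gamma_k}{\delta_k^T\Gamma_k\delta_k}+\frac{\gamma_k\gamma_k^T}{\delta_k^T\gamma_k}. \tag{3}$$

By "the algorithm" we mean either of the following versions.

**(a)** The line searches are exact, so $x_{k+1}$ minimizes $F$ on the search line, and either formula is used. With formula (2) this is the method studied by Powell (1971).

**(b)** Formula (3) is used, and each step satisfies the Wolfe conditions

$$F(x_{k+1})\le F(x_k)+c_1g_k^T\delta_k,\qquad g_{k+1}^T\delta_k\ge c_2g_k^T\delta_k, \tag{4}$$

where $0<c_1<c_2<1$.

Dixon (1972) proved that, when the line searches are exact, formulae (2) and (3) generate the same points from the same $x_1$ and $H_1$, provided that ties in the searches are resolved alike. We therefore use formula (3) throughout, and we put $c_2=0$ in version (a).

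We define the positive numbers

$$h_k=g_k^TH_kg_k,\qquad \sigma_k=-g_k^T\delta_k=\lambda_kh_k .$$

In both versions $\delta_k^T\gamma_k\ge(1-c_2)\sigma_k$, so the matrices remain positive definite. Because $\Gamma_k\delta_k=-\lambda_kg_k$, formula (3) may be written as

$$\Gamma_{k+1}=\Gamma_k-\frac{g_kg_k^T}{h_k}+\frac{\gamma_k\gamma_k^T}{\delta_k^T\gamma_k}, \tag{5}$$

and the standard expression for its determinant (Powell, 1976) gives

$$\frac{\det\Gamma_{k+1}}{\det\Gamma_k}=\frac{\delta_k^T\gamma_k}{\delta_k^T\Gamma_k\delta_k}\ge(1-c_2)\frac{h_k}{\sigma_k}. \tag{6}$$

For uniformly convex functions Powell (1971) established convergence at a linear rate, and at a super-linear rate under a Lipschitz condition on the second derivatives. He later proved that the function values tend to their least value for any twice continuously differentiable convex function with bounded level sets, both for version (a) and for version (b) (Powell, 1972, 1976). The rates have been extended and made explicit by Byrd, Nocedal & Yuan (1987), Rodomanov & Nesterov (2021) and Jin, Jiang & Mokhtari (2024), among others, but these linear and super-linear rates require positive definite second derivatives.

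Without that condition, Ding, Jin, Yang & Zhou (2026) give sublinear bounds for smooth convex functions. Linear convergence is known for some special functions. Jin, Ren, Ho & Mokhtari (2024) treat powers of $\|Ax-b\|$, using unit steps and a particular starting matrix, and Lewis & Overton (2008) treat the Euclidean norm in two variables. We know of no published theorem that gives a linear rate at a general singular minimum.

The difficulty is that the curvature of $F$ can tend to zero, at different speeds in different directions, while $\Gamma_k$ retains curvature from early iterations. These old contributions dominate the trace of $\Gamma_k$, on which the classical proofs depend. We keep Powell's use of the determinant, but we replace the trace by $n+1$ numbers that compare the matrix with the shape of $F$ on different scales. Section 2 develops these numbers, and Section 3 applies them to blocks of consecutive iterations.

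## 2. The Conditions on the Objective Function

In this section $F$ is convex, has continuous second derivatives, and takes its least value at just one point $\xi$. Its level sets are therefore bounded. We write

$$f(x)=F(x)-F(\xi),\qquad \ell_x(v)=-g(x)^Tv,\qquad \beta_x(v)=F(x+v)-F(x)+\ell_x(v).$$

The function $\beta_x$ is convex and non-negative, and $\beta_x(0)=0$. Our one further condition is that there are constants $L\ge1$ and $R>0$ such that

$$\beta_x(tv)\le Lt^2\beta_x(v)\quad\text{whenever}\quad \|x-\xi\|\le R,\ \ \|v\|\le R,\ \ |t|\le2. \tag{7}$$

This condition compares values of $F$ on a single line, so it does not restrict the ratio of the curvatures in different directions. The first lemma shows that it holds very generally, the case $p=2$ covering the functions of Powell (1971). The argument is a familiar one for convex functions of finite type (see Bruna, Nagel & Wainger, 1988).

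**LEMMA 1.** *Let $p\ge2$ be an integer. Suppose that, in a neighbourhood of $\xi$, the function $F$ has $p$ continuous derivatives and satisfies*

$$f(x)\ge\varepsilon\|x-\xi\|^p \tag{8}$$

*for some $\varepsilon>0$. Then condition (7) holds for some $R>0$, with a constant $L$ that depends only on $p$.*

*Proof of Lemma 1.* For a unit vector $e$, for $x$ near $\xi$ and for small $|s|$, Taylor's theorem gives

$$\Big|\beta_x(se)-\sum_{j=2}^pa_js^j\Big|\le w(|s|)\,|s|^p .$$

Here the coefficients $a_j$ depend continuously on $x$ and $e$, while $w$ is a non-decreasing function that tends to zero with its argument and is independent of $x$ and $e$. Let $\Pi(s)=\sum|a_j||s|^j$. When $x=\xi$, inequality (8) prevents all the coefficients from being zero. By compactness there is therefore a number $a>0$ such that $\Pi(s)\ge a|s|^p$ for $|s|\le1$, for all $e$, and for all $x$ near $\xi$.

All norms on the polynomials of degree at most $p$ are equivalent. Hence there is a number $\kappa\in(0,1]$, depending only on $p$, such that

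$$\max_{0\le t\le1}\Big|\sum_j a_j(ts)^j\Big|\ge\kappa\Pi(s).$$

We take $R\le\frac12$ so small that these statements apply and $w(2R)\le\frac12\kappa a$. For $0<s\le R$, convexity gives

$$\beta_x(se)=\max_{0\le t\le1}\beta_x(tse)\ge\tfrac12\kappa\Pi(s),$$

while for $|t|\le2$ we have $\beta_x(tse)\le2\Pi(ts)\le2^{p-1}t^2\Pi(s)$. Thus (7) holds with $L=2^p/\kappa$, which proves the lemma.

The next lemma is due to Powell (1972, 1976). We include the argument because we need its bound on the trace.

**LEMMA 2.** *The points $x_k$ tend to $\xi$, and $\operatorname{Tr}\Gamma_k=O(k)$.*

*Proof of Lemma 2.* Let $E$ bound the norm of the second derivative matrix on the set where $F(x)\le F(x_1)$. The vector $\gamma_k$ is the product of an average of these positive semi-definite matrices with $\delta_k$, so $\|\gamma_k\|^2\le E\,\delta_k^T\gamma_k$. Equation (5) now gives

$$\operatorname{Tr}\Gamma_{k+1}+\sum_{j=1}^k\frac{\|g_j\|^2}{h_j}\le\operatorname{Tr}\Gamma_1+Ek .$$

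This proves the bound on the trace. It also shows that $\det\Gamma_{k+1}=O(k^n)$, and that the geometric mean of the numbers $\|g_j\|^2/h_j$, $j\le k$, is bounded. By inequality (6), the geometric mean of the numbers $\|g_j\|^2/\sigma_j$ is bounded too.

The reduction $F(x_j)-F(x_{j+1})$ is at least $\sigma_j^2/(2E\|\delta_j\|^2)$ in version (a), and at least $c_1\sigma_j$ in version (b). Hence $\sigma_j\to0$, and so $\liminf\|g_j\|=0$. Since $f(x_j)\le\|g_j\|\,\|x_j-\xi\|$, the decreasing sequence $f(x_j)$ tends to zero, and the lemma follows.

We now make two conventions. First, $a\lesssim b$ means that $a\le Cb$, where $C$ is a positive number that depends only on $n$ and $L$, and in version (b) on $c_1$ and $c_2$. Until the end of the proof of Theorem 1, the word "constant" means a number of this kind. When the symbol occurs in the hypotheses of a lemma, the constants in the conclusion depend on those in the hypotheses.

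Secondly, we dispose of the restrictions involving $R$ in condition (7). Because $\beta_\xi(v)>0$ on the sphere $\|v\|=R$, continuity and convexity provide a number $\theta_0>0$ such that, for all $x$ sufficiently near $\xi$,

$$\beta_x(v)\le\theta_0\quad\text{implies}\quad\|v\|\le R. \tag{9}$$

Let

$$\Omega=\{x:F(x)\le F(x_1)\},\qquad \Theta=\max\{\ell_x(z-x):x,z\in\Omega\}.$$

By convexity $f(x)\le\Theta$ on $\Omega$. We call $\theta$ a *height* if $0<\theta\lesssim\Theta$. Lemma 2 allows us, by discarding finitely many iterations, to make $\Omega$ and $\Theta$ as small as we please. We shall apply (7) only when $x\in\Omega$ and $\beta_x(v)\lesssim\Theta$, and only finitely many constants occur. Therefore, by statement (9), we may suppose that every such application is legitimate.

The following properties are like the engulfing properties of the sections of a convex function (see Gutiérrez & Huang, 2000).

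**LEMMA 3.** *Let $x,x'\in\Omega$, let $\delta=x'-x$ and $\gamma=g(x')-g(x)$, and let $\theta$ be a height.*

(i) *If $\beta_x(v_i)\lesssim\theta$ and $|t_i|\le t\lesssim1$ for $i=1,\dots,q$, where $q\lesssim 1$, then $\beta_x(\sum t_iv_i)\lesssim t^2\theta$.*

(ii) *If $\beta_x(\delta)\lesssim\theta$ and $\beta_x(v)\lesssim\theta$, then $\beta_{x'}(\pm v)\lesssim\theta$. In particular $\beta_{x'}(-\delta)\lesssim\theta$.*

(iii) *Under the hypotheses of* (ii), *$(\gamma^Tv)^2\lesssim\theta\,\delta^T\gamma$.*

*Proof of Lemma 3.* Repeated use of (7) gives $\beta_x(sv_i)\lesssim s^2\theta$ for $|s|\lesssim1$. Part (i) follows, because convexity gives $\beta_x(\sum t_iv_i)\le q^{-1}\sum\beta_x(qt_iv_i)$.

Part (ii) follows from (i) and the identity

$$\beta_{x'}(v)+\beta_{x'}(-v)=\beta_x(\delta+v)+\beta_x(\delta-v)-2\beta_x(\delta).$$

For part (iii) let $b=\beta_x(\delta)$, so that $b\le\delta^T\gamma$. After multiplying $\theta$ by a constant, we may assume that $b\le\theta$ and $\beta_x(v)\le\theta$. The gradient of $\beta_x$ at $\delta$ is $\gamma$, so for $|t|\le1$ we have

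$$t\,\gamma^Tv\le\beta_x(\delta+tv)\le\tfrac12\beta_x(2\delta)+\tfrac12\beta_x(2tv)\le2L(b+t^2\theta).$$

We put $t=\pm(b/\theta)^{1/2}$, or let $t\to0$ if $b=0$. This gives $|\gamma^Tv|\le4L(b\theta)^{1/2}$, and completes the proof.

One consequence of Lemma 3 is that both versions of the algorithm satisfy

$$\sigma_k\lesssim F(x_k)-F(x_{k+1}). \tag{10}$$

In version (b) this is the first Wolfe condition. In version (a) the right-hand side equals $\beta_{x_{k+1}}(-\delta_k)$, so (10) follows from part (ii) and the identity $\sigma_k=\beta_{x_k}(\delta_k)+F(x_k)-F(x_{k+1})$.

We come now to the numbers that replace the trace. Let $m=n+1$, let $x\ne\xi$ be in $\Omega$, let $B$ be positive definite, and write $\|v\|_B^2=v^TBv$. For $r=1,\dots,m$, we call a positive number $\eta$ *$r$-admissible* if there exist a vector $u$ and a number $\theta>0$ such that

$$\beta_x(u)\le\theta,\qquad \ell_x(u)\ge2\theta,\qquad \|u\|_B^2\le\eta, \tag{11}$$

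and such that either $\theta\ge\eta$, or there is a subspace $U$ of dimension $r$ with the property

$$\beta_x(v)\le\theta\quad\text{whenever}\quad v\in U,\ \ \|v\|_B^2\le\eta. \tag{12}$$

When $r=m$ only the first alternative is possible. We let $V_r=V_r(x,B)$ be the supremum of the $r$-admissible numbers. Informally, (11) says that $F$ can be reduced by $\theta$ within the ellipsoid $\|u\|_B^2\le\eta$, and (12) says that, on this scale, $B$ overestimates the curvature by at least the factor $\eta/\theta$ in $r$ directions.

Conditions (11) imply $\theta\le f(x)\le\Theta$. With statement (9), this shows that $V_r\le\max\{\Theta,R^2\|B\|\}$, so $V_r$ is finite.

The following way of obtaining (11) will be used twice. Suppose that $\theta$ is a height, that $\beta_x(u)\lesssim\theta\lesssim\ell_x(u)$, and that $\|u\|_B^2\le\eta$. Since $\beta_x(tu)\lesssim t^2\theta$ for $0<t\le1$, there are constants $c$ and $t_0$ such that

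$$tu\ \text{ satisfies (11), with } ct\theta \text{ and } t^2\eta \text{ in place of }\theta\text{ and }\eta,\ \text{ for }0<t\le t_0. \tag{13}$$

For the first application we take $u=\xi-x$, $\theta=\ell_x(u)=f(x)+\beta_x(u)$, $\eta=\theta+\|u\|_B^2$ and $t=\min\{c,t_0\}\,\theta/\eta$. Then $ct\theta\ge t^2\eta$, so $t^2\eta$ is admissible for every $r$. Hence

$$V_r\gtrsim\frac{f(x)^2}{\Theta+\|x-\xi\|_B^2},\qquad r=1,\dots,m. \tag{14}$$

The next two lemmas relate the numbers $V_r$ to determinants. By a *system at $x$* we mean vectors $v_1,\dots,v_m$ and heights $\theta_1,\dots,\theta_m$ that satisfy $\beta_x(v_i)\lesssim\theta_i\lesssim\ell_x(v_i)$. The matrix of the system is the positive definite $m\times m$ matrix

$$G=(v_i^TBv_j)+\operatorname{diag}(\theta_1,\dots,\theta_m).$$

We let $G_r$ be its leading $r\times r$ submatrix, and we put $\det G_0=1$. We call $\det G_r/\det G_{r-1}$ the $r$th *pivot*. It is the least value of $s^TG_rs$ subject to $s_r=1$. We also define

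$$\rho_r=\frac{\det G_r}{G_{11}G_{22}\cdots G_{rr}}\in(0,1].$$

**LEMMA 4.** *Every system at $x$ satisfies*

$$V_1V_2\cdots V_r\gtrsim\rho_r^{2m}\det G_r,\qquad r=1,\dots,m. \tag{15}$$

*Proof of Lemma 4.* Let $1\le q\le r$, and let $\eta$ be the $q$th largest of the numbers $G_{11},\dots,G_{rr}$. It is sufficient to prove that $V_q\gtrsim\rho_r^2\eta$, because the product of these inequalities over $q$ implies (15).

Let $I$ be a set of $q$ indices $i\le r$ for which $G_{ii}\ge\eta$. For $i\in I$ we put $t_i=(\eta/G_{ii})^{1/2}\le1$ and $\hat v_i=t_iv_i$, and we let $\theta=\max_{i\in I} t_i\theta_i$. Then $\beta_x(\hat v_i)\lesssim\theta$ and $\|\hat v_i\|_B^2\le\eta$. Moreover one of the vectors $\hat v_i$, which we call $u$, satisfies $\ell_x(u)\gtrsim\theta$.

When $G_r$ is scaled symmetrically to have a unit diagonal, its determinant is $\rho_r$ and its eigenvalues are at most $m$. Its least eigenvalue is therefore at least $\rho=\rho_r/m^n$. Since $t_i^2\theta_i\le\theta$, it follows that

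$$\Big\|\sum_{i\in I}s_i\hat v_i\Big\|_B^2+\theta\|s\|^2\ge\rho\eta\|s\|^2\quad\text{for all } s. \tag{16}$$

We apply statement (13) to $u$ with $t=\alpha\rho$, where $\alpha\le t_0$ is a small constant, and we claim that $t^2\eta$ is $q$-admissible.

If $\theta\ge\frac12\rho\eta$, then $ct\theta\ge t^2\eta$ provided that $\alpha\le\frac12c$, so the first alternative of the definition holds.

Otherwise (16) shows that the vectors $\hat v_i$ span a subspace $U$ of dimension $q$. It also shows that, if $v=\sum s_i\hat v_i$ and $\|v\|_B^2\le t^2\eta$, then $\|s\|^2\le2t^2/\rho=2\alpha t$. Lemma 3(i) gives $\beta_x(v)\lesssim\alpha t\theta$, where the implied constant does not depend on $\alpha$. Thus $\beta_x(v)\le ct\theta$ if $\alpha$ is small enough, which is the second alternative.

In both cases $V_q\ge t^2\eta\gtrsim\rho_r^2\eta$, and the lemma is established.

**LEMMA 5.** *There is a system at $x$ such that, for $r=1,\dots,m$,*

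$$F(x)-F(x+v_r)\gtrsim\theta_r,\qquad G_{rr}\lesssim V_r\lesssim\frac{\det G_r}{\det G_{r-1}}, \tag{17}$$

*and such that $G_{mm}\lesssim\theta_m$.*

*Proof of Lemma 5.* Suppose that $v_1,\dots,v_{r-1}$ have been chosen, and let $S$ be their span. We take an $r$-admissible number $\eta\ge\frac12V_r$, with its $u$ and $\theta$, and we set $\theta_r=\theta$. We have $\theta\le V_r$, because if $\theta>\eta$ then $\theta$ is itself admissible.

If $\theta\ge\eta$ we let $w=u$. Otherwise, since $\dim U=r$, there is a vector $v\in U$ that is $B$-orthogonal to $S$ and satisfies $\|v\|_B^2=\eta$. We choose its sign so that $\ell_x(v)\ge0$. At least one of the vectors $u$ and $u+v$ is at a $B$-distance of $\frac12\eta^{1/2}$ or more from $S$, and we let $w$ be this vector.

In each case $\ell_x(w)\ge2\theta$, $\beta_x(w)\lesssim\theta$ and $\|w\|_B^2\le4\eta$. We set $v_r=\alpha w$, where the constant $\alpha$ is so small that $\beta_x(\alpha w)\le\alpha\theta$. Then $F(x)-F(x+v_r)\ge\alpha\theta$ and $G_{rr}\lesssim V_r$.

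The $r$th pivot is at least $\theta_r$ plus the square of the $B$-distance from $v_r$ to $S$, and in both cases this sum is $\gtrsim V_r$. Finally, when $r=m$ we must have $\theta\ge\eta$, so $G_{mm}\lesssim V_m\le2\theta_m$. This proves the lemma.

We combine the numbers $V_r$ into the single quantity

$$P(x,B)=\sum_{r=1}^m\omega^{m-r}\log(V_1V_2\cdots V_r),\qquad\omega=2m^2. \tag{18}$$

The weights are chosen to provide the cancellation at the end of the next proof.

**LEMMA 6.** *Let $G'$ be the matrix of the system given by Lemma 5 for a pair $(x',B')$, and let $G$ be the matrix of any system for another pair $(x,B)$. If $s^TG's\lesssim s^TGs$ for all $s$, then*

$$s^TGs\lesssim\exp\{P(x,B)-P(x',B')\}\;s^TG's\quad\text{for all }s. \tag{19}$$

*Proof of Lemma 6.* Let $\hat G$ be a constant multiple of $G$ such that $\hat G-G'$ is positive semi-definite. We use the norms $|s|=(s^T\hat Gs)^{1/2}$ and $|s|'=(s^TG's)^{1/2}$, and we put $K_r=\det\hat G_r/\det G_r'$.

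Each pivot of $\hat G$ is at least the corresponding pivot of $G'$, so $1=K_0\le K_1\le\dots\le K_m$. The eigenvalues of $(G_r')^{-1}\hat G_r$ are all at least one, and their product is $K_r$. Therefore, if $e_1,\dots,e_m$ are the coordinate vectors,

$$|s|\le K_r^{1/2}\,|s|'\quad\text{for all } s\text{ in the span of }e_1,\dots,e_r. \tag{20}$$

We write $e_i=y+z$, where $y$ is in the span of $e_1,\dots,e_{i-1}$ and $z$ is $\hat G$-orthogonal to this span. Then $|z|^2$ is the $i$th pivot of $\hat G$, so inequality (17) for $G'$ gives $|e_i|'\lesssim|z|$. Hence

$$|y|'\le|e_i|'+|z|'\lesssim|z|,$$

and (20) yields $\hat G_{ii}=|y|^2+|z|^2\lesssim K_{i-1}|z|^2$. The number $\rho_r$ is the same for $G$ and $\hat G$, and it is the product over $i\le r$ of the ratios $|z|^2/\hat G_{ii}$. Thus $\rho_r\gtrsim K_{r-1}^{-m}$.

Writing $V_r'=V_r(x',B')$, we now obtain from Lemmas 4 and 5 the bound

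$$V_1\cdots V_r\gtrsim K_{r-1}^{-\omega}K_r\det G_r'\gtrsim K_{r-1}^{-\omega}K_r\,V_1'\cdots V_r' .$$

We raise this inequality to the power $\omega^{m-r}$ and multiply over $r$. The factors $K_1,\dots,K_{m-1}$ cancel, leaving

$$K_m\lesssim\exp\{P(x,B)-P(x',B')\}.$$

The lemma follows from the case $r=m$ of inequality (20).

## 3. The Linear Convergence Theorems

Theorems 1 to 3 apply to both versions of the algorithm, for every $x_1$ and every positive definite $H_1$. In version (b) the factor $\mu$ depends on $c_1$ and $c_2$ in addition to the quantities that are named. The multiplier $M$ may depend on $F$ and on the particular calculation, but not on $k$.

**THEOREM 1.** *Let $F$ be convex, have continuous second derivatives, take its least value only at $\xi$, and satisfy condition (7). Then*

$$F(x_k)-F(\xi)\le M\mu^k,\qquad k=1,2,\dots, \tag{21}$$

*where $\mu<1$ depends only on $n$ and $L$.*

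*Proof of Theorem 1.* We divide the iterations into blocks of length $N$, and show that each block either reduces the quantity (18) or increases the determinant of $\Gamma$. The integer $N$ is chosen at the end, so it is important that none of the implied constants below depends on it.

We begin with an identity. For any point $z$, let $Q_j(z)=(z-x_j)^T\Gamma_j(z-x_j)$. The matrix $\Gamma_j-g_jg_j^T/h_j$ annihilates $\delta_j$, so its quadratic form has the same value at $z-x_j$ and at $z-x_{j+1}$. Equation (5) therefore gives

$$Q_{j+1}(z)=Q_j(z)-\frac{[g_j^T(z-x_j)]^2}{h_j}+\frac{[\gamma_j^T(z-x_{j+1})]^2}{\delta_j^T\gamma_j}. \tag{22}$$

Consider the block of iterations $j=i,\dots,i+N-1$. We write

$$x=x_i,\qquad x'=x_{i+N},\qquad B=\Gamma_i/N,\qquad B'=\Gamma_{i+N}/N,$$

and we put $Y=\exp\{P(x,B)-P(x',B')\}$. Our aim is to prove that

$$\Big(\sum_j\sigma_j\Big)\Big(\sum_j\frac1{h_j}\Big)\lesssim NY^2, \tag{23}$$

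where the sums are over the block.

Let $\Delta$ be the greatest of the numbers

$$\ell_x(x_j-x)=[F(x)-F(x_j)]+\beta_x(x_j-x),\qquad i\le j\le i+N,$$

and let it be attained at $x_j=\bar x$. Then $0<\Delta\le\Theta$. Both terms on the right are non-negative, so, using (10), we find

$$\beta_x(x_j-x)\le\Delta,\qquad \sum_j\sigma_j\lesssim\Delta. \tag{24}$$

In particular $\beta_{x_j}(\delta_j)\le\sigma_j\lesssim\Delta$. We use Lemma 3(ii) to change the base point from $x$ to $x_j$, and then we apply Lemma 3(iii). For every iteration of the block and every height $\theta\ge\Delta$, this gives

$$\frac{(\gamma_j^Tv)^2}{\delta_j^T\gamma_j}\lesssim\theta\quad\text{whenever}\quad\beta_x(v)\lesssim\theta. \tag{25}$$

Next we put $z=x_l$ in (22), where $i\le l\le i+N$, and sum from $j=l$ to the end of the block. We have $Q_l(x_l)=0$, and $\beta_x(x_l-x_{j+1})\lesssim\Delta$ by (24) and Lemma 3(i). Hence $Q_{i+N}(x_l)\lesssim N\Delta$, that is,

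$$\|x_l-x'\|_{B'}^2\lesssim\Delta,\qquad i\le l\le i+N. \tag{26}$$

Let $v_r'$ and $\theta_r'$, $r=1,\dots,m$, be the system of Lemma 5 for $(x',B')$, and let $G'$ be its matrix. We carry this system back to the start of the block. For either of the values $a=1$ and $a=2$, we define

$$w=(x'-x)+a(\bar x-x),\qquad v_r=v_r'+w,\qquad \theta_r=\theta_r'+\Delta. \tag{27}$$

Lemma 3(ii) gives $\beta_{x'}(x-x')\lesssim\Delta$. A second use of it, with $x$ and $x'$ exchanged, gives $\beta_x(v_r')\lesssim\theta_r$. Thus $\beta_x(v_r)\lesssim\theta_r$ by Lemma 3(i). Further, convexity and (17) give

$$\ell_x(v_r)=\ell_x(x'+v_r'-x)+a\Delta\ge F(x)-F(x'+v_r')+\Delta\gtrsim\theta_r .$$

Therefore (27) defines a system at $x$. Let $G$ be its matrix, formed with $B$.

To compare $G$ with $G'$, we sum equation (5) over the block, omit the negative terms, and divide by $N$. Applying (25) to each $v_r$, we obtain

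$$\Big\|\sum_rs_rv_r\Big\|_{B'}^2\le\Big\|\sum_rs_rv_r\Big\|_B^2+\frac1N\sum_j\frac{(\sum_rs_r\gamma_j^Tv_r)^2}{\delta_j^T\gamma_j}\lesssim s^TGs .$$

Also $\|w\|_{B'}^2\lesssim\Delta$ by (26), while $\Delta\|s\|^2\le s^TGs$. Since $v_r'=v_r-w$ and $\theta_r'\le\theta_r$, it follows that $s^TG's\lesssim s^TGs$ for all $s$. Lemma 6 with $s=e_m$, together with $G'_{mm}\lesssim\theta_m'$, now provides

$$\|v_m\|_B^2+\theta_m'+\Delta\lesssim Y\theta_m'. \tag{28}$$

Let $z=x'+v_m'$, so that $v_m=(z-x)+a(\bar x-x)$. Inequality (28) holds for both $a=1$ and $a=2$, and $z-x$ is twice the first of these vectors minus the second. Hence

$$Q_i(z)=N\|z-x\|_B^2\lesssim NY\theta_m'.$$

For each iteration of the block, convexity gives

$$-g_j^T(z-x_j)\ge F(x_j)-F(z)\ge F(x')-F(z)\gtrsim\theta_m'.$$

Moreover $\beta_x(z-x_{j+1})\lesssim\theta_m$, so by (25) and (28) the last term of (22) is $\lesssim Y\theta_m'$. We sum (22) over the block and use $Q_{i+N}(z)\ge0$, obtaining

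$$(\theta_m')^2\sum_j\frac1{h_j}\lesssim NY\theta_m'.$$

Inequalities (24) and (28) show that $\sum\sigma_j\lesssim Y\theta_m'$, so we have proved (23).

By the inequality between the arithmetic and geometric means, (23) implies that the geometric mean of the $N$ numbers $\sigma_j/h_j$ is $\lesssim Y^2/N$. We write $P_k=P(x_k,\Gamma_k/N)$, and deduce from (6) that

$$\frac1N\log\frac{\det\Gamma_{i+N}}{\det\Gamma_i}+2(P_i-P_{i+N})\ge\log N-C, \tag{29}$$

where the constant $C$ is independent of $N$. We now let $N$ be the least integer such that $\log N\ge C+1$. Adding (29) over the first $b$ blocks gives, for $k=1+bN$,

$$b\le2(P_1-P_k)+\frac1N\log\frac{\det\Gamma_k}{\det\Gamma_1}. \tag{30}$$

Lemma 2 shows that $\det\Gamma_k=O(k^n)$, and that $(x_k-\xi)^T\Gamma_k(x_k-\xi)=O(k)$. Therefore inequality (14) implies

$$P_k\ge2W\log f(x_k)-O(\log k),\qquad W=\sum_{r=1}^m r\,\omega^{m-r}.$$

Since $P_1$ is finite, (30) gives

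$$\log f(x_k)\le-\frac{k}{4WN}+O(\log k).$$

The sequence $f(x_k)$ decreases, so this bound extends to the intermediate values of $k$. Thus (21) holds with $\mu=\exp\{-1/(5WN)\}$, the iterations that were discarded in Section 2 affecting only $M$. This completes the proof of Theorem 1.

**THEOREM 2.** *Let $F$ be convex and have continuous second derivatives, and let $p\ge2$ be an integer. Suppose that, in a neighbourhood of a point $\xi$, the function has $p$ continuous derivatives and satisfies $F(x)-F(\xi)\ge\varepsilon\|x-\xi\|^p$ for some $\varepsilon>0$. Then*

$$\|x_k-\xi\|\le M\mu^k,\qquad k=1,2,\dots, \tag{31}$$

*where $\mu<1$ depends only on $n$ and $p$.*

*Proof of Theorem 2.* By convexity, $\xi$ is the only point at which $F$ is least. Lemma 1 shows that Theorem 1 applies, with $L$ depending only on $p$. Since $x_k\to\xi$, we have $\|x_k-\xi\|\le\{f(x_k)/\varepsilon\}^{1/p}$ for all large $k$, and the theorem follows.

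For analytic functions we need assume neither a growth condition nor the uniqueness of the minimum.

**THEOREM 3.** *Let $F$ be any real analytic convex function on $\mathbb R^n$ that attains its least value. Then inequality (31) holds for some $\mu<1$ and some point $\xi$ at which $F$ is least. If $F$ is a polynomial, then $\mu$ may be chosen to depend only on $n$ and the degree.*

*Proof of Theorem 3.* Suppose first that $F$ is least at only one point $\xi$. The inequality of Łojasiewicz (1959) states that, near a zero, the modulus of a real analytic function is at least a positive multiple of some power of the distance to its set of zeros. Applied to $f$, it gives (8) for some integer $p\ge2$, so Theorem 2 applies.

If $F$ is a polynomial, we may take $p$ to be its degree. Indeed, for a unit vector $e$, the polynomial $f(\xi+se)$ is not identically zero, so the sum of the moduli of its coefficients has a positive lower bound that is independent of $e$. The equivalence of norms that was used in Lemma 1 then gives (8).

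In general, the set on which $F$ is least is convex, and by analyticity it contains the whole line through any two of its points. It is therefore a translate of a subspace $Z$. A finite convex function that is constant on one line is constant on every parallel line, so all the gradients of $F$ are orthogonal to $Z$. Equation (5) now shows that $\Gamma_kz=\Gamma_1z$ for all $z\in Z$, and consequently

$$z^T\Gamma_1\delta_k=z^T\Gamma_k\delta_k=-\lambda_kz^Tg_k=0 .$$

Thus all the steps lie in the $\Gamma_1$-orthogonal complement of $Z$.

Let the columns of a matrix $T$ be a basis of this complement, and write $x_k=x_1+Ty_k$. The points $y_k$ and the matrices $T^T\Gamma_kT$ satisfy equations (1) and (3), and the same line search conditions, for the function $\hat F(y)=F(x_1+Ty)$. This function is analytic and convex, and it is least at exactly one point. The first part of the proof therefore applies to it, which establishes the theorem.

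The last theorem shows that a super-linear rate cannot be proved under these hypotheses.

**THEOREM 4.** *Let $F(u,v)=\frac12u^2+\frac14v^4$, and let $\tau=0.682\ldots$ be the real root of $\tau^3+\tau=1$. For a suitable $H_1$, version (a) of the algorithm generates the points*

$$x_k=\big(\tau^{5/2}(-\tau^2)^k,\ \tau^k\big),\qquad k=1,2,\dots, \tag{32}$$

*so that $\|x_{k+1}-\xi\|/\|x_k-\xi\|\to\tau$.*

*Proof of Theorem 4.* We define $g_k$, $\delta_k$ and $\gamma_k$ from the points (32). The relations $1+\tau^2=1/\tau$ and $1-\tau=\tau^3$ give

$$g_{k+1}^T\delta_k=\tau^{4k}\{\tau^7(1+\tau^2)-\tau^3(1-\tau)\}=0,$$

$$\gamma_k^T\delta_{k+1}=\tau^{4k}\{-\tau^7(1+\tau^2)^2+\tau(1-\tau)(1-\tau^3)\}=0 .$$

Since $F$ is strictly convex, the first equation shows that $x_{k+1}$ is the unique minimum on the line through $x_k$ and $x_{k+1}$, and that $g_k^T\delta_k<0$. In particular there is a positive definite matrix $H_1$ such that $H_1g_1=-\delta_1$.

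Suppose that the algorithm has generated $x_1,\dots,x_{k+1}$. Because $H_{k+1}\gamma_k=\delta_k$, the next search direction is orthogonal to $\gamma_k$. There are only two variables, so the second equation shows that this direction is parallel to $\delta_{k+1}$. The next point is therefore $x_{k+2}$, and the theorem follows by induction.

## 4. Discussion

The theorems show that the linear rate found by Powell (1971) does not depend on the non-singularity of the minimum. For an analytic convex function it requires only that a minimum exists.

Theorem 1 also covers some functions that are not smooth enough for Theorem 2. For example, let $p\ge2$ be any real number. For the function $|x|^p$ of one variable, $\beta_x(v)$ lies between two positive multiples of $v^2(|x|+|v|)^{p-2}$, so inequality (7) holds for all $x$ and $v$. This property is preserved by sums and by affine substitutions. Hence the theorem applies to $\sum_i|a_i^Tx-b_i|^p$ whenever the vectors $a_i$ span $\mathbb R^n$.

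The growth condition cannot simply be removed from Theorem 2, at least for version (b). Let $n=1$, and let $F$ be a smooth convex function that equals $\exp(-1/x^2)$ near its minimum at the origin. The steps for which $g_{k+1}=c_2g_k$ satisfy (4), and they make $|x_k|$ decrease only like $k^{-1/2}$.

Three limitations should be stated. First, the convergence is R-linear, and we do not claim that every iteration reduces the error by a fixed factor. Secondly, the weights in (18) grow rapidly with $n$, so our value of $\mu$ is extremely close to one, and we have not found the best dependence on $n$ and $p$. Thirdly, the DFP formula is covered only when the line searches are exact. Some such restriction is necessary in Theorems 1 and 2, for Liu, Wang, Wen, Yuan & Zhang (2026) have shown that, with Wolfe line searches, this formula can fail on a uniformly convex function that has continuous second derivatives.
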